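\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hL}{\widehat{L}}

\begin{document}
\begin{center}
{\large\textbf{A sharp threshold at eigenvalue ratio three for the geometric law of round-trips near a saddle-point}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A noisy trajectory that reaches a saddle-point can go back and forth several times before leaving. Zonca and Holcman modeled these round-trips as independent events, so that their number is geometric and their mean total duration is proportional to that number. We determine how far this description extends for planar systems where the noise drives one variable $h$ and the equation for the other variable $x$ is affine in $h$. We count round-trips across the line $x=x_S$ through the saddle-point during one passage. Unlike a count across the separatrix, this one needs no cut-off. For a linear saddle with eigenvalues $\lambda>0>-\mu$, the probability of at least $k$ round-trips is asymptotic to $C\rho^k$ with $\rho>1/4$ if $\mu>3\lambda$, to $C4^{-k}k^{-1/2}$ if $\mu=3\lambda$, and to $C4^{-k}k^{-3/2}$ if $\mu<3\lambda$. Their conditional mean duration grows like $k$, grows like $\sqrt k$, or stays bounded, respectively. For nonlinear systems observed in a small neighborhood of the saddle-point, the first regime persists for small noise and the third for every noise amplitude. The generic model of Zonca and Holcman is above the threshold. With their parameters, replacing its quadratic feedback by a quintic one gives an example below it.
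\end{abstract}

\section*{Keywords}
Escape from an attractor, Recrossings, Degenerate noise, Integrated Brownian motion, Kramers' problem, Neuronal bursting.
\section*{AMS classification}
60J60, 60G40, 60H10, 41A60, 92B25

\section{Introduction}
Weak noise usually drives a dynamical system out of a basin of attraction through the neighborhood of a saddle-point. The drift is small there, and a dividing line can be crossed several times. Rate theory accounts for these recrossings through their net effect. Kramers' transmission coefficient measures the parity of their number \cite{Kramers,HTB}, and a factor two relates the transition time to the time needed to reach the separatrix \cite{MST,MTR}. Neither quantity gives the distribution of the number of recrossings.

This distribution appears in models of neuronal bursting based on short-term plasticity \cite{TM}, where the noise acts on the mean voltage only. Zonca and Holcman \cite{ZH,ZH2} decomposed the interburst interval into a first exit followed by round-trips (RT) across the separatrix. Guided by simulations, they treated the RT as independent and identically distributed, each being the last with a fixed probability $\tilde p$. The number of RT is then geometric, and the mean duration of $k$ RT is linear in $k$. They attributed the phenomenon to a shallow vector field, without a quantitative criterion. A Brownian path crosses the separatrix infinitely often, so their count uses a second, parallel line as a cut-off.

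A count without cut-off is obtained on the line through the saddle-point that is parallel to the noise. In the absence of drift, the crossings of this line are the zeros of integrated Brownian motion. McKean \cite{McKean} found the law of the first zero and Lachal \cite{Lachal} that of the $n$-th; see \cite{Profeta} for long-time asymptotics at fixed $n$. Wong \cite{Wong} transferred McKean's formula to one particular stable oscillator by a change of time. The exponential rate of the generating function of the number of zeros is the partial survival exponent of \cite{Burkhardt,DGL}. To our knowledge, the tail of the number of crossings at a saddle-point has not been determined, even for a linear drift.

We show here that for this count, taken during one passage near the saddle-point, the description of \cite{ZH} has a sharp limit of validity. For a linear saddle it holds asymptotically in $k$ exactly when the stable eigenvalue exceeds three times the unstable one in modulus. Below this ratio the tail is $C4^{-k}k^{-3/2}$, and the mean duration of $k$ RT has a finite limit. The three tails that we obtain have the same form as in wetting models \cite{Fisher} and subcritical branching processes in random environment \cite{GKV}. The threshold can be located exactly because the saddle of ratio three is a simple reweighting of Wong's oscillator.

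Section 2 defines the count and states the results, including their local version for nonlinear systems away from the threshold. Section 3 maps the problem onto integrated Brownian motion. Section 4 treats the three regimes. Section 5 applies them to the bursting models, to Kramers' equation and to colored noise.

\section{Modeling round-trips near a saddle-point}
\subsection{Planar systems with noise on one variable}
We consider the system
\begin{equation}\label{sys}
dh=b_1(h,x)\,dt+\sigma\,dW,\qquad dx=b_2(h,x)\,dt,
\end{equation}
where $W$ is a standard Brownian motion, under the following assumption.
\begin{itemize}
\item[(H)] The drift has a saddle-point $S=(h_S,x_S)$ with eigenvalues $\lambda>0>-\mu$. Near $S$ it is of class $C^2$, and $b_2=a_0(x)+a_1(x)h$ with $a_1(x_S)\neq0$.
\end{itemize}
Both planar models of \cite{ZH} satisfy (H). In the local coordinates $y=\int_{x_S}^x dx'/a_1(x')$ and $u=b_2/a_1$, the system becomes
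\begin{equation}\label{normal}
dy=u\,dt,\qquad du=F(y,u)\,dt+\sigma\,dW,
\end{equation}
where $F$ is $C^1$, vanishes at the origin, and has linear part $\lambda\mu y-(\mu-\lambda)u$. We call \emph{linear saddle} the case where $F$ equals this linear part on the whole plane.

\subsection{Counting round-trips without a cut-off}
For the linear saddle, $U=u+\mu y$ solves $dU=\lambda U\,dt+\sigma\,dW$, and the separatrix is $\{U=0\}$. The scale function of this diffusion gives, for $\Delta>0$,
\begin{equation}\label{erf}
\PP(U\text{ never vanishes}\mid U_0=\Delta)=\operatorname{erf}(\sqrt\lambda\,\Delta/\sigma).
\end{equation}
The number of RT between the separatrix and the line $\{U=\Delta\}$ is therefore geometric, but its parameter takes any value in $(0,1)$ according to the cut-off $\Delta$.

We use instead the line $\{x=x_S\}=\{y=0\}$, which trajectories cross at isolated times. Start from $y=0$, $u=u_0\in(0,a)$, and let $T_1<T_2<\dots$ be the positive zeros of $y$. Let $N$ be the number of zeros that occur before the trajectory leaves the box $\{|y|<a,\ |u|<a\}$. For the linear saddle we take $a=\infty$. Two crossings make one RT, and we set
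\[
P_k=\PP(N\ge 2k),\qquad \tau_k=\E[T_{2k}\mid N\ge 2k],\qquad \tilde p(k)=1-P_{k+1}/P_k .
\]
Independent and identically distributed RT would give $P_k=(1-\tilde p)^k$ and $\tau_k$ proportional to $k$.

\subsection{Three regimes for the number and the duration of round-trips}
In both theorems $k\to\infty$ with all other parameters fixed. The constants $C$ and $\bar\tau$ are positive and finite and may depend on these parameters.

\begin{theorem}\label{thm1}
Consider the linear saddle, with any $\lambda,\mu,\sigma,u_0>0$.
\begin{enumerate}
\item[(i)] If $\mu<3\lambda$, then $P_k\sim C\,4^{-k}k^{-3/2}$ and $\tau_k$ converges to a finite limit.
\item[(ii)] If $\mu=3\lambda$, then
\[
P_k\sim\frac{\sqrt3\,\sigma\,e^{-\lambda u_0^2/\sigma^2}}{2\pi\sqrt\lambda\,u_0}\,\frac{4^{-k}}{\sqrt k},
\qquad \tau_k\sim\frac{\pi^{3/2}}{\mu}\sqrt k .
\]
\item[(iii)] If $\mu>3\lambda$, then $P_k\sim C\rho^k$ and $\tau_k\sim\bar\tau k$. The number $\rho$ depends only on $\mu/\lambda$ and satisfies
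\begin{equation}\label{rho}
\frac14<\frac{1}{4\cos^2\big(\frac\pi6(1-\frac{3\lambda}{\mu})\big)}\le\rho<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Assume (H) and $\mu\ne3\lambda$. There are $a_*,c_*>0$, depending only on the drift, such that the following holds for $0<u_0<a\le a_*$.
\begin{enumerate}
\item[(i)] If $\mu<3\lambda$, then for every $\sigma>0$, $P_k\sim C\,4^{-k}k^{-3/2}$ and $\tau_k$ converges to a finite limit.
\item[(ii)] If $\mu>3\lambda$ and $0<\sigma\le c_*a$, then $P_k\sim C\rho^k$ for some $\rho\in(1/4,1)$, and $\tau_k\sim\bar\tau k$.
\end{enumerate}
\end{theorem}

In all these cases $\tilde p(k)$ converges. Its limit is smaller than $3/4$ above the threshold and equal to $3/4$ otherwise.

\section{Mapping the dynamics near the saddle-point onto integrated Brownian motion}
From now on $C$ and $c$ denote positive constants that may change from line to line.

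\subsection{Zeros of integrated Brownian motion}
Let $B$ be a Brownian motion started at $v\neq0$, let $I_t=\int_0^tB_r\,dr$, and let $t_1<t_2<\dots$ be the positive zeros of $I$. The signs of $B_{t_n}$ alternate. By scaling, the law of the pair
\[
\zeta=|B_{t_1}/v|,\qquad Q=v^{-2}\max\Big(t_1,\ \sup_{t\le t_1}B_t^2\Big)
\]
does not depend on $v$. McKean \cite{McKean} showed that $\zeta$ has density $\frac{3}{2\pi}\frac{z^{3/2}}{1+z^3}$, so that
\begin{equation}\label{moments}
\E[\zeta^{-p}]=\frac{1}{2\cos(\pi(1-p)/3)},\qquad -\tfrac12<p<\tfrac52 .
\end{equation}
For $v=1$ one has $\PP(t_1>t)=O(t^{-1/4})$ \cite{GJW}. Splitting according to whether $t_1>\sqrt M$ gives $\PP(Q>M)=O(M^{-1/8})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mixed}
\E[\zeta^{-1-\delta}Q^{\delta}]<\infty\qquad\text{for }0<\delta<1/16 .
\end{equation}

We shall use Lachal's formula \cite{Lachal} for $n\ge4$:
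\begin{equation}\label{lachal}
\PP\Big(t_n\in dt,\ \frac{|B_{t_n}|}{\sqrt{t_n}}\in dz\Big)
=\frac{2^{-n}}{\pi^2|v|\sqrt t}\,e^{-2v^2/t-2z^2}J_n\Big(\frac{4|v|z}{\sqrt t}\Big)\,dt\,dz .
\end{equation}
Here
\[
J_n(r)=\int_0^\infty K_{i\xi}(r)\,w_n(\xi)\,d\xi,\qquad
w_n(\xi)=\frac{\xi\sinh(\pi\xi)}{\cosh^n(\pi\xi/3)},
\]
and $K_{i\xi}(r)=\int_0^\infty e^{-r\cosh s}\cos(\xi s)\,ds$ is the modified Bessel function. The function $J_n$ is nonnegative because \eqref{lachal} is a density. Since $|K_{i\xi}|\le K_0$, Laplace's method gives a constant $c_0>0$ such that
\begin{equation}\label{Jn}
0\le n^{3/2}J_n(r)\le CK_0(r),\qquad n^{3/2}J_n(r)\longrightarrow c_0K_0(r).
\end{equation}
We also recall that $K_0$ decays exponentially and that $K_0(r)\le C_pr^{-p}$ for every $p>0$.

\subsection{Change of measure and change of time}
We rescale \eqref{normal} by
\begin{equation}\label{scaling}
s=\tfrac{2\mu}{3}\,t,\qquad Y=(\tfrac{2\mu}{3})^{3/2}\,y/\sigma,\qquad V=(\tfrac{2\mu}{3})^{1/2}\,u/\sigma,
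\end{equation}
and measure the times $T_n$ in the new unit. Then $dY=V\,ds$ and $dV=f(Y,V)\,ds+dW$, where the linear part of $f$ is
\[
f_\ell=\tfrac32\ell\,Y-\eta V,\qquad \ell=\frac{3\lambda}{2\mu},\qquad \eta=\tfrac32-\ell .
\]
The threshold $\mu=3\lambda$ is $\ell=1/2$. The box becomes a centered rectangle $\cR$ with sides proportional to $a/\sigma$. We write $R$ for its half-width in $V$. On $\cR$ we have $|\nabla(f-f_\ell)|\le\varepsilon$, where $\varepsilon\to0$ as $a\to0$, \emph{uniformly in $\sigma$}. For the linear saddle, $\varepsilon=0$ and $\cR=\mathbb R^2$. We write $\PP_v$ for the law of the process started at $(0,v)$.

Put $G(Y,V)=\int_0^Vf(Y,w)\,dw$. By Girsanov's theorem and It\^o's formula, on the event $\{N\ge n\}$ the law of the path up to $T_n$ has density
\begin{equation}\label{girsanov}
\exp\Big(G(0,V_{T_n})-G(0,v)-\int_0^{T_n}\big[V\partial_YG+\tfrac12\partial_Vf+\tfrac12f^2\big]ds\Big)
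\end{equation}
with respect to the law for $f=0$. Multiples of $YV$ can be removed from the integrand, because $\int_0^{T_n}YV\,ds=0$. For $f=f_\ell$, the density is thus
\begin{equation}\label{girsanovlin}
\exp\Big(-\frac\eta2(V_{T_n}^2-v^2)+\frac\eta2T_n-\frac12\int_0^{T_n}\big[(\ell^2+\tfrac94)V^2+\tfrac94\ell^2Y^2\big]ds\Big).
\end{equation}

The integrand in \eqref{girsanovlin} is even in $\ell$. We therefore take as a reference the \emph{stable} oscillator $\ell=-1/2$, whose drift is $-\frac34Y-2V$, and write $\E^*_v$ for its expectation. This is Wong's process \cite{Wong}. It can be realized as
\begin{equation}\label{wong}
Y_s=\frac{I_t}{(1+t)^{3/2}},\qquad V_s+\tfrac32Y_s=\frac{B_t}{\sqrt{1+t}},\qquad 1+t=e^s,
\end{equation}
since the second expression is an Ornstein--Uhlenbeck process of rate $1/2$. In this realization $e^{T_n}=1+t_n$ and $V_{T_n}=B_{t_n}/\sqrt{1+t_n}$. Moreover,
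\begin{equation}\label{size}
T_n\le t_n,\qquad \sup_{s\le T_n}(|Y_s|+|V_s|)\le4\sup_{t\le t_n}|B_t| .
\end{equation}

\begin{lemma}\label{lem1}
Let $\beta=\frac14+\frac\ell2$ and $g(v)=G(0,v)+v^2$. There is a continuous function $\Phi$ on $\cR$ with
\begin{equation}\label{Phi}
\big|\Phi-\beta-\tfrac12(\ell^2-\tfrac14)(V^2+\tfrac94Y^2)\big|\le C\varepsilon\,(1+V^2+Y^2),
\end{equation}
where $C$ depends only on $\ell$ when $\varepsilon\le1$, such that for every functional $H\ge0$ of the path up to $T_n$,
\begin{equation}\label{FK}
\E_v[H;N\ge n]=e^{-g(v)}\,\E^*_v\Big[H\,e^{g(V_{T_n})-\int_0^{T_n}\Phi\,ds};\,N\ge n\Big].
\end{equation}
For the linear saddle, $g(v)=\beta v^2$.
\end{lemma}
\begin{proof}
Divide \eqref{girsanov} by \eqref{girsanovlin} taken at $\ell=-1/2$, and remove the $YV$ term of $\frac12f_\ell^2$. For $f=f_\ell$ this gives the statement with $\varepsilon=0$, since $1-\eta/2=\beta$. In general, \eqref{Phi} follows from
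\[
|\partial_YG-\tfrac32\ell V|\le\varepsilon|V|,\qquad |\partial_Vf+\eta|\le\varepsilon,\qquad |f-f_\ell|\le\varepsilon(|Y|+|V|).\qedhere
\]
\end{proof}

For a constant $\theta>0$, chosen later, we define two positive operators on functions of $v\ne0$:
\begin{align*}
L\psi(v)&=\E^*_v\Big[e^{-\int_0^{T_1}\Phi\,ds}\,\psi(V_{T_1});\,N\ge1\Big],\\
\hL\psi(v)&=\E^*_v\big[e^{-\theta T_1}\psi(V_{T_1})\big],
\end{align*}
with $L\psi(v)=0$ for $|v|\ge R$. The strong Markov property gives
\begin{equation}\label{powers}
\PP_v(N\ge n)=e^{-g(v)}L^ne^g(v),\qquad
\hL^n\psi(v)=\E\Big[(1+t_n)^{-\theta}\,\psi\Big(\frac{B_{t_n}}{\sqrt{1+t_n}}\Big)\Big].
\end{equation}
In particular, the functions $e_p(v)=|v|^{-p}$ with $0\le p<5/2$ satisfy
\begin{equation}\label{eigen}
\hL e_p\le\E[\zeta^{-p}]\,e_p\quad\text{for }p\le2\theta,\qquad\text{with equality for }p=2\theta .
\end{equation}
The equality case is the relation behind the partial survival exponent of \cite{Burkhardt,DGL}.

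\subsection{Properties of a single excursion}
For the drift $f_\ell$, with $\ell>0$ or $\ell=-1/2$, let $\varphi_s(v,w)$ be the Gaussian transition density from $(0,v)$ to $(0,w)$ in time $s$. Let $\Pi_s(v,w)$ be the probability that the corresponding bridge stays in $\cR$ and that $Y$ has no zero in $(0,s)$. Rice's formula for marked crossings (\cite{Rychlik}, \cite[Chapter 6]{AW}) states that, for $vw<0$,
\begin{equation}\label{rice}
\PP_v(T_1\in ds,\ V_{T_1}\in dw,\ N\ge1)=|w|\,\varphi_s(v,w)\,\Pi_s(v,w)\,ds\,dw .
\end{equation}

\begin{lemma}\label{lem2}
\begin{enumerate}
\item[(a)] The functions $e^{-\eta v^2}\varphi_s(v,w)$ and $\Pi_s(v,w)$ are symmetric in $(v,w)$.
\item[(b)] For $0<|v|<R$, the measure $L(v,dw)$ has a density that is positive for almost every $w$ with $vw<0$ and $|w|<R$.
\item[(c)] If $\ell>0$, $vw<0$ and $\hat s=\min(s,1)$, then
\begin{equation}\label{gauss}
\varphi_s(v,w)\le C\,\hat s^{-2}\,e^{-\ell s}\,e^{-c(v^2+w^2)/\hat s}.
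\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $f=0$ the transition density is $\frac{\sqrt3}{\pi s^2}e^{-2(v^2+vw+w^2)/s}$, and the map $(Y_r,V_r)\mapsto(-Y_{s-r},V_{s-r})$ sends the bridge from $v$ to $w$ onto the bridge from $w$ to $v$. This map preserves $\cR$ and the integral in \eqref{girsanovlin}. The claim follows from \eqref{girsanovlin} applied to bridges.

(b) Apply \eqref{rice} to the reference process. The support of the bridge consists of all $C^1$ paths $Y$ with the prescribed end values and end derivatives. Those counted by $\Pi_s$ form an open subset, which is nonempty for small $s$. Hence $\Pi_s(v,w)>0$ for small $s$. The weight $e^{-\int\Phi}$ is positive.

(c) The vector $\big(e^{-\ell s}(V_s+\frac32Y_s)-v,\ V_s-\ell Y_s-e^{-3s/2}v\big)$ equals
\[
\Big(\int_0^se^{-\ell r}\,dW_r,\ \int_0^se^{-3(s-r)/2}\,dW_r\Big).
\]
Its covariance matrix has trace at most $C\hat s$ and determinant at least $c\hat s^4$. Its Jacobian with respect to $(Y_s,V_s)$ is $(\ell+\frac32)e^{-\ell s}$. At $(Y_s,V_s)=(0,w)$ its squared norm is at least $v^2+w^2$, because $vw<0$.
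\end{proof}

By \eqref{Phi}, for small $\varepsilon$ the function $\Phi$ lies above $1/2$ everywhere when $\ell>1/2$, and below $1/2$ everywhere when $\ell<1/2$. We can therefore compare $L$ with $\hL$ on both sides of the threshold.

\section{Distribution of the number and duration of round-trips}
\subsection{Exact asymptotics at the threshold $\mu=3\lambda$}
We prove Theorem \ref{thm1}(ii). Here $\Phi=1/2$ and $g=v^2/2$, so $L=\hL$ with $\theta=1/2$. Insert \eqref{lachal} into \eqref{powers} and replace the variable $t$ by $r=4vz/\sqrt t$. For $v>0$ and $n\ge4$, we obtain
\begin{equation}\label{crit}
\PP_v(N\ge n)=\frac{2^{1-n}e^{-v^2/2}}{\pi^2v}\int_0^\infty\Theta(r)J_n(r)\,\frac{dr}{r},
\end{equation}
where, with $t=(4vz/r)^2$,
\[
\Theta(r)=\int_0^\infty\sqrt{\frac{t}{1+t}}\,\exp\Big(-\frac{2v^2}{t}-2z^2+\frac{z^2t}{2(1+t)}\Big)dz .
\]
The same formula gives $\E_v[T_n;N\ge n]$, with a function $\Theta_1$ whose integrand has the extra factor $\log(1+t)$. The integrand of $\Theta$ is at most $e^{-3z^2/2}$. By dominated convergence, as $r\to0$,
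\[
\Theta(r)\to\sqrt{\pi/6},\qquad \Theta_1(r)\sim2\sqrt{\pi/6}\,\log(1/r).
\]
Both functions are bounded on $[r_0,\infty)$ for any $r_0>0$, so by \eqref{Jn} this interval contributes only $O(n^{-3/2})$ to the integrals.

It remains to evaluate two integrals of $J_n$. Put $D(p,\xi)=2^p|\Gamma(1+\frac{p+i\xi}{2})|^2$. For $0\le p\le1$ this function and its $p$-derivative are bounded, and $D(0,0)=1$. The Mellin transform of $K_{i\xi}$ gives
\[
j_n(p):=\int_0^\infty r^{p}J_n(r)\,\frac{dr}{r}=\int_0^\infty\frac{D(p,\xi)}{p^2+\xi^2}\,w_n(\xi)\,d\xi\qquad(p>0).
\]
Since $J_n\ge0$, this identity extends to $p=0$. As $w_n(\xi)/\xi^2\to\pi$ when $\xi\to0$, Laplace's method yields
\[
j_n(0)\sim\pi\int_0^\infty e^{-n\pi^2\xi^2/18}\,d\xi=3\sqrt{\frac{\pi}{2n}} .
\]
Next,
\[
\frac{j_n(0)-j_n(p)}{p}=\int_0^\infty\Big[\frac{p\,D(p,\xi)}{p^2+\xi^2}+\frac{D(0,\xi)-D(p,\xi)}{p}\Big]\frac{w_n(\xi)}{\xi^2}\,d\xi .
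\]
Let $p\downarrow0$ at fixed $n$. The first term tends to $\pi^2/2$ and the second is $O(n^{-1/2})$. Monotone convergence on the left gives
\[
\int_0^\infty\log(1/r)\,J_n(r)\,\frac{dr}{r}=\frac{\pi^2}{2}+O(n^{-1/2}).
\]
Substituting in \eqref{crit},
\[
\PP_v(N\ge n)\sim\frac{\sqrt3}{\pi}\,\frac{e^{-v^2/2}}{v}\,\frac{2^{-n}}{\sqrt n},
\qquad \E_v[T_n\mid N\ge n]\sim\frac{\pi^{3/2}\sqrt{2n}}{3}.
\]
Theorem \ref{thm1}(ii) follows by setting $n=2k$ and $v=\sqrt{2\lambda}\,u_0/\sigma$, and dividing times by $2\mu/3$. \qed

\subsection{Non-geometric tail and bounded duration in the range $\mu<3\lambda$}
We prove part (i) of both theorems. Here $\ell>\beta>1/2$. By \eqref{Phi}, if $a_*$ is small there are $\theta>1/2$ and $q_0>0$ such that $\Phi\ge\theta+q_0$ on $\cR$, for every $\sigma$. Fix $0<\delta<\min(2\theta-1,1/16)$ and put
\[
\psi_0=\min(1,e_{1+\delta}),\qquad d_n=2^{-n}(n+1)^{-3/2}.
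\]

\paragraph{Step 1: estimates for $\hL$.} For all $n\ge0$,
\begin{equation}\label{hatbounds}
\hL^n\psi_0\le C\,d_n\,e_{1+\delta},\qquad \hL^ne_{1-\delta}(v)\le C(v)\,d_n .
\end{equation}
For $n<4$ this follows from \eqref{eigen}. For $n\ge4$ we use \eqref{lachal}, \eqref{Jn} and \eqref{powers}. The bound $K_0(r)\le Cr^{-\delta}$ gives
\[
\hL^n1(v)\le C\,d_n\,|v|^{-1-\delta}\int_0^\infty\frac{t^{(\delta-1)/2}}{(1+t)^\theta}\,dt\int_0^\infty z^{-\delta}e^{-2z^2}dz,
\]
and the first integral converges because $\delta<2\theta-1$. For the second estimate in \eqref{hatbounds} we use $K_0(r)\le Cr^{-\delta/2}$. The singularity at $z=0$ is then $z^{-1+\delta/2}$, and the factor $e^{-2v^2/t}$ removes the singularity at $t=0$.

By \eqref{Jn} and dominated convergence, for bounded $\psi$ the ratio $\hL^n\psi(v)/d_n$ converges along even $n$ and along odd $n$. Both limits are positive for $\psi=\psi_0$.

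\paragraph{Step 2: a comparison inequality.} Let $\chi$ be a functional of the first excursion with
\begin{equation}\label{chi}
0\le\chi\le\min\big(1,\ b\,(v^2Q)^\delta\big)
\end{equation}
for some $b>0$. Put $L_\chi\psi(v)=\E^*_v[e^{-\theta T_1}(1-\chi)\psi(V_{T_1})]$. Since $1+\delta<2\theta$, \eqref{mixed} gives
\[
(\hL-L_\chi)\,e_{1+\delta}\le b\,\E[\zeta^{-1-\delta}Q^\delta]\,e_{1-\delta}= Cb\,e_{1-\delta}.
\]
Let $0\le\psi\le\psi_0$ and $n>2j\ge0$. A telescoping sum, the bound $L_\chi\le\hL$ and \eqref{hatbounds} give
\begin{align}
0\le L_\chi^j\hL^{n-2j}L_\chi^j\psi(v)-L_\chi^n\psi(v)
&\le\sum_{i=j}^{n-j-1}\hL^i(\hL-L_\chi)\hL^{n-1-i}\psi_0(v)\nonumber\\
&\le C(v)\,b\sum_{i=j}^{n-j-1}d_i\,d_{n-1-i}
\le\frac{C(v)\,b\,d_n}{\sqrt{j+1}} .\label{compare}
\end{align}
For fixed $j$ we have $L_\chi^j\psi\le C_j\psi_0$. By Step 1, the functions $\hL^{n-2j}L_\chi^j\psi/d_n$ converge pointwise along each parity and are bounded by $C_je_{1+\delta}$. This bound is integrable for $L_\chi^j(v,\cdot)$ by \eqref{eigen}. Hence $L_\chi^j\hL^{n-2j}L_\chi^j\psi(v)/d_n$ converges along each parity. Letting $j\to\infty$ in \eqref{compare} shows that $L_\chi^n\psi(v)/d_n$ also has a finite limit along each parity.

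\paragraph{Step 3: existence of the limits.} For $|q|\le q_0$, let $L_q$ be the operator $L$ with $\Phi$ replaced by $\Phi-q$. It has the form $L_\chi$, with
\[
\chi=1-e^{-\int_0^{T_1}(\Phi-q-\theta)\,ds}\,\mathbf 1_{\{N\ge1\}}\in[0,1].
\]
When $v^2Q$ is small, \eqref{size} shows that the excursion stays in a fixed compact subset of $\cR$ and that $T_1\le v^2Q$. Then $\chi\le Cv^2Q$, so \eqref{chi} holds for some $b$. By \eqref{FK},
\[
\E_v[e^{qT_n};N\ge n]=e^{-g(v)}L_q^{n-1}\psi(v),
\]
where
\[
\psi(w)=L_qe^g(w)=e^{g(w)}\,\E_w[e^{qT_1};N\ge1].
\]

We check that $\psi\le C\psi_0$. If $\cR$ is bounded, $\psi$ is bounded and vanishes for $|w|\ge R$. For the linear saddle, a return to $Y=0$ forces $V+\frac32Y$ to change sign, so \eqref{erf} gives $\PP_w(N\ge1)\le e^{-\ell w^2}$. By \eqref{rice} and \eqref{gauss}, $\E_w[e^{\ell T_1/2};N\ge1]$ is bounded uniformly in $w$. H\"older's inequality then gives, for $q_0<\ell/2$,
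\[
\psi(w)\le C\,e^{(\beta-\ell+2q_0)w^2}.
\]
This suffices once $q_0$ is reduced so that $2q_0<\ell-\beta$.

By Step 2, $\E_v[e^{qT_{2k}};N\ge2k]/d_{2k}$ converges to a finite limit $\Lambda(q)$ for all $|q|\le q_0$.

\paragraph{Step 4: the matching lower bound.} Apply \eqref{compare} with $j=0$, $\psi=\psi_0$, $\chi=\mathbf 1_{\{v^2Q>M\}}$ and $b=M^{-\delta}$. For a large fixed $M$, Step 1 gives $L_\chi^n\psi_0(1)\ge2c\,d_n$ for all large $n$. Every retained excursion satisfies $(V+\frac32Y)^2\le M$. By \eqref{wong}, with $B_0=1$, it follows that
\[
\E\big[(1+t_n)^{-\theta};\ B_t^2\le M(1+t)\text{ for all }t\le t_n\big]\ge2c\,d_n .
\]
By the integral bound of Step 1, the event $\{t_n>M'\}$ contributes at most $c\,d_n$ if $M'$ is large. After Brownian scaling we obtain, for every starting velocity $v\neq0$,
\[
\PP\Big(t_n\le v^2M',\ \sup_{t\le t_n}B_t^2\le v^2M(1+M')\Big)\ge c\,d_n .
\]
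Take $v_0>0$ small and $|v|\le v_0$. On this event, \eqref{size} keeps the reference path in a fixed compact subset of $\cR$ and bounds $T_n$. The weight in \eqref{FK} is then bounded below, so $\PP_v(N\ge n)\ge c\,d_n$ uniformly in $0<|v|\le v_0$. From any $0<|v|<R$, the first return has speed at most $v_0$ with positive probability, by Lemma \ref{lem2}(b). Therefore $\Lambda(0)>0$.

This proves $P_k\sim C4^{-k}k^{-3/2}$. The moment generating functions of $T_{2k}$ given $N\ge2k$ converge to $\Lambda(q)/\Lambda(0)$ on a neighborhood of $q=0$. Hence the means converge to a finite limit. \qed

\subsection{Geometric tail and linear duration in the range $\mu>3\lambda$}
We prove Theorems \ref{thm1}(iii) and \ref{thm2}(ii). Here $0<\ell<1/2$ and $1/4<\beta<1/2$. Take $\theta=\beta$ for the linear saddle and $\theta=\frac12(\beta+\frac12)$ otherwise. A prime denotes a quantity attached to the linear saddle with parameter $\ell'=\ell/2$. By \eqref{Phi}, if $a_*$ is small,
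\begin{equation}\label{sandwich}
\Phi'\le\Phi\le\theta<1/2\quad\text{on }\cR .
\end{equation}
In particular $L\le L'$. We work in the space $\cH$ of functions that are square integrable for $\nu(dv)=|v|e^{-2v^2}dv$.

\paragraph{Step 1: the essential spectral radius of $L$ is at most $1/2$.} Split $L$ according to whether $T_1\le s_0$ or $T_1>s_0$. By \eqref{FK},
\[
L'(v,dw)=e^{(1-\eta'/2)(v^2-w^2)}\,\PP'_v(V_{T_1}\in dw,\ N\ge1).
\]
The map $\psi\mapsto e^{-v^2}\psi$ is an isometry from $\cH$ onto $L^2(|v|dv)$. By \eqref{girsanovlin}, after this conjugation the part $T_1\le s_0$ is dominated by $e^{\eta's_0/2}$ times the operator $\psi\mapsto\E[\psi(-\zeta v)]$. By Minkowski's inequality, the latter has norm at most $\E[\zeta^{-1}]=1/2$ on $L^2(|v|dv)$.

By \eqref{rice} and Lemma \ref{lem2}(a), the kernel of the part $T_1>s_0$ with respect to $\nu$ is at most
\begin{equation}\label{HS}
\mathbf 1_{\{vw<0\}}\,e^{v^2+w^2}\int_{s_0}^\infty\sqrt{\varphi'_s(v,w)\,\varphi'_s(w,v)}\,ds .
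\end{equation}
By \eqref{gauss}, this is a Hilbert--Schmidt kernel. So $L$ is bounded on $\cH$, and letting $s_0\to0$ proves the claim.

For fixed $v\ne0$, the function \eqref{HS} with $s_0=0$ still belongs to $\cH$ as a function of $w$. Thus $\psi\mapsto L\psi(v)$ is continuous on $\cH$. The same two boundedness statements hold for the operator $\dot L$ obtained by inserting a factor $T_1$ in the definition of $L$.

\paragraph{Step 2: the spectral radius of $L$ exceeds $1/2$.} Put
\[
\hL_\cR\psi(v)=\E^*_v[e^{-\theta T_1}\psi(V_{T_1});N\ge1].
\]
By \eqref{sandwich}, $L\ge\hL_\cR$. By \eqref{rice} and Lemma \ref{lem2}(a) with $\eta=2$, the operator $\hL_\cR$ is symmetric on $\cH$. The function $e_{2\theta}$ belongs to $\cH$ precisely because $\theta<1/2$. Hence the spectral radius $r(L)$ satisfies
\[
r(L)\ge\|\hL_\cR\|\ge\frac{\langle e_{2\theta},\hL_\cR e_{2\theta}\rangle}{\|e_{2\theta}\|^2}.
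\]
As $\cR$ increases to the whole plane, \eqref{eigen} and \eqref{moments} show that the right side increases to
\[
\frac{1}{2\cos(\pi(1-2\theta)/3)}>\frac12 .
\]
Set $\rho=r(L)^2$. For the linear saddle, $1-2\theta=\frac12(1-3\lambda/\mu)$ and we obtain the lower bound in \eqref{rho}. In that case $L$ depends only on $\ell$, so $\rho$ depends only on $\mu/\lambda$. In the nonlinear case we obtain $\rho>1/4$ as soon as $a/\sigma$ is large enough, which defines $c_*$.

\paragraph{Step 3: the spectral gap.} Let $\cM$ be the restriction of $L^2$ to functions on $(0,R)$. As $L$ exchanges the two signs of $v$, the spectral radius of $\cM$ is $\rho$. Its essential spectral radius is at most $1/4<\rho$, and its kernel is positive almost everywhere by Lemma \ref{lem2}(b). Under these conditions the Perron--Frobenius theorem \cite[Chapter V]{Schaefer} states that $\rho$ is an algebraically simple eigenvalue with positive left and right eigenfunctions, and that the rest of the spectrum lies in a smaller disc. Thus $\rho^{-k}\cM^k$ converges in norm to a rank-one operator with positive kernel.

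The function $e^g$ on $(0,R)$ lies in $\cH$: it is bounded if $R<\infty$, and $\beta<1/2$ for the linear saddle. By Step 1 and Lemma \ref{lem2}(b), the functional $\psi\mapsto\cM\psi(v)$ is continuous and strictly positive for $0<v<R$. Hence
\[
P_k=e^{-g(v)}\cM^ke^g(v)\sim C\rho^k,\qquad C>0 .
\]
We have $\PP_v(N=0)>0$, by the support theorem if $\cR$ is bounded and by \eqref{erf} otherwise. So $\cM e^g<e^g$ on $(0,R)$, and pairing with the left eigenfunction gives $\rho<1$.

Finally, with $\dot\cM=\dot LL+L\dot L$,
\[
\E_v[T_{2k};N\ge2k]=e^{-g(v)}\sum_{i=0}^{k-1}\cM^i\dot\cM\cM^{k-1-i}e^g(v).
\]
Divided by $\rho^k$, the terms of this sum are uniformly bounded, and they tend to one positive limit when $i$ and $k-i$ both tend to infinity. Therefore $\tau_k\sim\bar\tau k$ with $0<\bar\tau<\infty$. \qed

\section{Applications and concluding remarks}
\subsection{Bursting models on both sides of the threshold}
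When the Jacobian $J_S$ at the saddle-point has negative trace, the regime is given by the sign of
\begin{equation}\label{criterion}
3(\operatorname{tr}J_S)^2+4\det J_S=(\mu-3\lambda)(3\mu-\lambda).
\end{equation}
For $\alpha,\gamma>0$ and an integer $m\ge2$, consider on $\{x\ge0\}$ the system
\begin{equation}\label{family}
dh=(-\alpha h+x^m)\,dt+\sigma\,dW,\qquad \dot x=\max(h,0)-\gamma x .
\end{equation}
The generic model of \cite{ZH} is the case $m=2$. For every $m$ there is an attractor at the origin and one saddle-point, given by $x_S^{m-1}=\alpha\gamma$ and $h_S=\gamma x_S>0$. Assumption (H) holds, with $\operatorname{tr}J_S=-(\alpha+\gamma)$ and $\det J_S=-(m-1)\alpha\gamma$. By \eqref{criterion}, the threshold is at
\[
m_c=1+\frac{3(\alpha+\gamma)^2}{4\alpha\gamma}\ge4 .
\]
For $m=2$, Theorem \ref{thm2}(ii) therefore applies for all $\alpha$ and $\gamma$. It gives a rigorous counterpart of the geometric law of \cite{ZH}, for our count in a small box and for small noise.

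With the values $\alpha=1$, $\gamma=0.6$ used in \cite{ZH}, we find $m_c=4.2$. So for $m=5$, in any sufficiently small box and at every noise amplitude,
\[
P_k\sim C\,4^{-k}k^{-3/2},\qquad \sup_k\tau_k<\infty .
\]
No model of independent, identically distributed RT of positive duration has either property. For the reduced depression-facilitation model, the eigenvalues reported in \cite{ZH} are $-5.73$ and $1.43$. Their ratio is about $4$, which is on the geometric side.

\subsection{Kramers' equation and colored noise}
For a particle of unit mass with friction $\gamma$ at a parabolic barrier of frequency $\omega$, we have $\mu-\lambda=\gamma$ and $\lambda\mu=\omega^2$, and $N$ is the number of recrossings of the barrier top. By Theorem \ref{thm1}, the number of RT has a geometric tail exactly when
\[
\gamma>2\omega/\sqrt3 .
\]
Equivalently, Kramers' transmission coefficient $\lambda/\omega$ must be below $1/\sqrt3$.

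For a scalar equation $\dot x=b(x)+h$ driven by Ornstein--Uhlenbeck noise $h$ with correlation time $t_c$, the unstable point $x_S$ is itself the boundary of the deterministic basin. Here $\lambda=b'(x_S)$ and $\mu=1/t_c$, so the threshold is $b'(x_S)\,t_c=1/3$.

\subsection{Scope of the results}
For round-trips across $x=x_S$, the inequality $\mu>3\lambda$ is the quantitative form of the shallow-field condition of \cite{ZH}, and the constant $3$ cannot be lowered. Three restrictions remain.
\begin{enumerate}
\item The asymptotics concern large $k$ and the line $x=x_S$. They do not contradict the simulations of \cite{ZH}, which use a strip along the separatrix.
\item We count one passage near the saddle-point. A trajectory that leaves the box and comes back starts a new passage, and we do not treat the sum over passages.
\item The critical case $\mu=3\lambda$ is solved for the linear saddle only.
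\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Kramers} H. A. Kramers, Brownian motion in a field of force and the diffusion model of chemical reactions, \emph{Physica} 7 (1940), 284--304.
\bibitem{HTB} P. H\"anggi, P. Talkner and M. Borkovec, Reaction-rate theory: fifty years after Kramers, \emph{Rev. Mod. Phys.} 62 (1990), 251--341.
\bibitem{MST} B. Matkowsky, Z. Schuss and C. Tier, Uniform expansion of the transition rate in Kramers' problem, \emph{J. Stat. Phys.} 35 (1984), 443--456.
\bibitem{MTR} R. M\"uller, P. Talkner and P. Reimann, Rates and mean first passage times, \emph{Physica A} 247 (1997), 338--356.
\bibitem{TM} M. V. Tsodyks and H. Markram, The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability, \emph{Proc. Natl. Acad. Sci. USA} 94 (1997), 719--723.
\bibitem{ZH} L. Zonca and D. Holcman, Exit versus escape in a stochastic dynamical system of neuronal networks explains heterogenous bursting intervals, arXiv:2010.06699 (2020).
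\bibitem{ZH2} L. Zonca and D. Holcman, Escape from an attractor generated by recurrent exit, arXiv:2009.06745 (2020).
\bibitem{McKean} H. P. McKean, A winding problem for a resonator driven by a white noise, \emph{J. Math. Kyoto Univ.} 2 (1963), 227--235.
\bibitem{Lachal} A. Lachal, Les temps de passage successifs de l'int\'egrale du mouvement brownien, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 1--36.
\bibitem{Profeta} C. Profeta, Some limiting laws associated with the integrated Brownian motion, \emph{ESAIM Probab. Stat.} 19 (2015), 148--171.
\bibitem{Wong} E. Wong, Some results concerning the zero-crossings of Gaussian noise, \emph{SIAM J. Appl. Math.} 14 (1966), 1246--1254.
\bibitem{Burkhardt} T. W. Burkhardt, Dynamics of absorption of a randomly accelerated particle, \emph{J. Phys. A} 33 (2000), L429--L432.
\bibitem{DGL} G. De Smedt, C. Godr\`eche and J. M. Luck, Partial survival and inelastic collapse for a randomly accelerated particle, \emph{Europhys. Lett.} 53 (2001), 438--443.
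\bibitem{Fisher} M. E. Fisher, Walks, walls, wetting, and melting, \emph{J. Stat. Phys.} 34 (1984), 667--729.
\bibitem{GKV} J. Geiger, G. Kersting and V. A. Vatutin, Limit theorems for subcritical branching processes in random environment, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003), 593--620.
\bibitem{GJW} P. Groeneboom, G. Jongbloed and J. A. Wellner, Integrated Brownian motion, conditioned to be positive, \emph{Ann. Probab.} 27 (1999), 1283--1303.
\bibitem{Rychlik} I. Rychlik, A note on Durbin's formula for the first-passage density, \emph{Statist. Probab. Lett.} 5 (1987), 425--428.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Schaefer} H. H. Schaefer, \emph{Banach Lattices and Positive Operators}, Springer, 1974.
\end{thebibliography}
\end{document}
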